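\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers,sort&compress]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{prop}{Proposition}
\newtheorem{theorem}[prop]{Theorem}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\DeclareMathOperator{\proj}{proj}
\DeclareMathOperator{\dist}{dist}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathcal{Z}^*}
\newcommand{\ip}[2]{\langle #1, #2\rangle}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\eps}{\varepsilon}

\title{Bisectors and Vertices: An Elementary Proof of Linear Convergence of Restarted Halpern PDHG for Convex Quadratic Programming}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the linear convergence theorem of Lu, Peng, and Yang for the restarted reflected Halpern method behind the quadratic programming solver cuPDQPx.
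The original proof imports Lieder's residual bound and Robinson's error bound for polyhedral multifunctions.
We replace the first by an induction that tracks on which side of a perpendicular bisector an iterate lies, and the second by writing a point of a polytope as an average of its vertices.
The argument needs no potential function, no Hoffman-type bound, and no passage from local to uniform estimates.
It yields the full theorem and also covers equality in the step-size condition.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

Convex quadratic programs (QPs) that are too large for matrix factorization are increasingly solved by first-order methods on GPUs.
Several such solvers combine the primal--dual hybrid gradient method (PDHG) \citep{chambolle2011} with Halpern's iteration \citep{halpern1967} and restarts.
For the solver cuPDQPx, Lu, Peng, and Yang \citep[Theorem~3]{lu2026cupdqpx} proved that, with fixed step sizes, the restart windows have bounded length and the restart anchors approach the solution set linearly.

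Two estimates carry that theorem.
Within a window, the fixed-point residual decays like $1/(k+1)$.
On bounded sets, the residual is \emph{sharp}, meaning that it dominates a multiple of the distance to the solution set.
In \citep{lu2026cupdqpx}, both estimates are deduced from outside theorems.

This paper proves them directly, in less space than the usual proofs of those theorems require.
It makes three contributions.

\begin{enumerate}
\item \textbf{The residual bound from a bisector.}
Each Halpern iterate is at least as close to its predecessor as to the reflected image of that predecessor.
This follows by induction from a single collinearity, and it gives the residual bound with the exact constant.

\item \textbf{Sharpness from vertices.}
A cube splits into finitely many polytopes on which an $\ell_1$ version of the residual is affine.
Write a point as an average of vertices.
The weight on the vertices with nonzero residual then bounds the residual from below and the distance to the solution set from above.

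\item \textbf{The full theorem under a weaker assumption.}
Neither argument refers to the structure of the kernel of the PDHG metric.
The strict step-size inequality of \citep[Theorem~3]{lu2026cupdqpx} can therefore be relaxed to a weak one at no cost.
\end{enumerate}

We first fix notation, then describe what the existing proof requires and where our ingredients come from.

\subsection{Problem formulation and notation}
\label{sec:formulation}

The problem is
\begin{equation}
\label{eq:qp}
\min_{x\in X}\ \tfrac12x^\top Qx+c^\top x\quad\text{s.t.}\quad Ax\in S,
\end{equation}
where $Q\in\R^{d\times d}$ is symmetric positive semidefinite, $A\in\R^{m\times d}$, and $X\subseteq\R^d$ and $S\subseteq\R^m$ are nonempty closed boxes, possibly unbounded.
Let $N_C(p)$ denote the normal cone of a closed convex set $C$ at $p$, which is empty for $p\notin C$.
A pair $(x,y)$ is a \emph{KKT point} if
\begin{equation}
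\label{eq:kkt}
-(c+Qx-A^\top y)\in N_X(x),\qquad -y\in N_S(Ax).
\end{equation}
For a symmetric matrix $M\succeq0$, put $\ip{u}{v}_M=u^\top Mv$ and $\norm{v}_M=\ip{v}{v}_M^{1/2}$.

Apart from linear algebra, the proofs use three textbook facts:
\begin{itemize}
\item $p=\proj_C(v)$ if and only if $v-p\in N_C(p)$;
\item $\ip{p-p'}{\nu-\nu'}\ge0$ whenever $\nu\in N_C(p)$ and $\nu'\in N_C(p')$;
\item a polytope, that is, a bounded set defined by finitely many weak linear inequalities, is the convex hull of its finitely many vertices \citep{ziegler1995}.
\end{itemize}

\subsection{Linear convergence: challenges and existing approaches}
\label{sec:existing}

The PDHG map of cuPDQPx is nonexpansive only in a seminorm, and its fixed point need not be unique.
To obtain the residual bound, \citep{lu2026cupdqpx} passes to a quotient space and applies Lieder's theorem \citep{lieder2021}.
To obtain sharpness, it applies Robinson's theorem \citep{robinson1981} to the set-valued saddle-point operator.
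That theorem is local and itself rests on Hoffman's bound \citep{hoffman1952}.
The local bound is then extended to a compact set and transferred from the saddle-point operator to the fixed-point residual.
Along the way, the kernel of the metric is computed using the strict step-size inequality.

The transfer can be avoided by noting that the residual map is itself piecewise affine.
Baicev, Park, McInerney, and Stellato \citep[Theorem~3.3]{baicev2026} do this for a related QP method.
Their analysis still relies on a polyhedral error bound and on the Halpern rate as outside results.
We also work with the residual map, but we use neither result.

\subsection{Related literature}
\label{sec:related}

\paragraph{Restarted Halpern PDHG.}
The restart rule, and the deduction of linear convergence from the two estimates, are due to Lu and Yang \citep{lu2024halpern} for linear programming.
We keep that deduction.
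Liu, Cao, Yin, and Wen \citep{liu2026} use the same pattern with local error bounds for augmented primal--dual methods.
Our Proposition~\ref{prop:basic} is the standard proximal point computation for PDHG \citep{he2012}, in the form given in \citep{lu2026cupdqpx}.
It is included for completeness.

\paragraph{Halpern residual bounds.}
Sabach and Shtern \citep{sabach2017} proved an $O(1/k)$ bound with different weights.
The exact bound for the weights used here is due to Lieder \citep{lieder2021} and, in proximal point form, to Kim \citep{kim2021}.
The shortest earlier proofs we know verify that a potential function decreases \citep{diakonikolas2020,park2022}.
Our collinearity~\eqref{eq:collinear} is a rearrangement of Kim's momentum recursion, whose equivalence with Halpern's iteration is known \citep{contreras2023}.
Collinear iterates of accelerated methods are studied in \citep{lee2021}, and bisector half-spaces containing the fixed points are a classical device \citep{bauschke2001}.
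We have not seen these combined into the induction given below.
Remark~\ref{rem:potential} states how it relates to the potential.

\paragraph{Piecewise affine error bounds.}
It is known that a piecewise affine function has an error bound on every bounded set; see \citep{robinson1981} and Dolgopolik \citep[Theorem~5]{dolgopolik2022}.
Versions for fixed-point residuals appear in \citep{pena2021,vantreek2025}.
These proofs apply Hoffman's bound piece by piece and handle the pieces without zeros separately.
We instead use the folklore argument that a linear function on a polytope grows linearly away from its optimal face.
It treats all pieces at once and gives the bound on the whole bounded set.

\subsection{Paper organization}

Section~\ref{sec:analysis} contains the whole proof: the properties of one PDHG step, the residual bound, sharpness, and the restart theorem, in that order.
Section~\ref{sec:conclusion} closes with a summary.

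\section{Elementary Analysis of Restarted Halpern PDHG}
\label{sec:analysis}

\subsection{The primal--dual map}
\label{sec:map}

Fix step sizes $\tau,\sigma,\beta>0$ and let $N=2d+m$.
The map $T$ of \citep{lu2026cupdqpx} sends $z=(x,w,y)\in\R^N$ to $z^+=(x^+,w^+,y^+)$, where
\begin{equation}
\label{eq:iter}
\begin{aligned}
x^+&=\proj_X\big(x-\tau(c+Qw-A^\top y)\big), &\qquad \bar x&=2x^+-x,\\
w^+&=(w+\beta\bar x)/(1+\beta),\\
y^+&=y-\sigma(A\bar x-s), & s&=\proj_S(A\bar x-y/\sigma).
\end{aligned}
\end{equation}
Throughout this section we assume that
\begin{equation}
\label{eq:assumption}
\text{problem~\eqref{eq:qp} has a KKT point}\qquad\text{and}\qquad
\norm{\tau\beta Q+\tau\sigma A^\top A}_2\le1.
\end{equation}
The metric and the reflected map are
\[
P=\begin{pmatrix}
\tau^{-1}I&-Q&A^\top\\
-Q&\beta^{-1}Q&0\\
A&0&\sigma^{-1}I
\end{pmatrix},
\qquad U=2T-I.
\]
Let $\Z$ be the set of fixed points of $T$, and write
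\[
r(z)=\norm{z-T(z)}_P,\qquad
\dist_P(z,\Z)=\inf_{z^\star\in\Z}\norm{z-z^\star}_P.
\]

\begin{prop}
\label{prop:basic}
Under~\eqref{eq:assumption}:
\begin{enumerate}
\item[(i)] $P\succeq0$, and $U$ and $T$ are nonexpansive in $\norm{\cdot}_P$.
\item[(ii)] $\Z=\{(x,x,y):(x,y)\text{ is a KKT point}\}$, and $r(z)=0$ implies $\dist_P(z,\Z)=0$.
\end{enumerate}
\end{prop}

\begin{proof}
(i) We have
\[
z^\top Pz=x^\top(\tau^{-1}I-\beta Q-\sigma A^\top A)x
+\beta^{-1}\norm{w-\beta x}_Q^2+\sigma^{-1}\norm{y+\sigma Ax}_2^2\ge0.
\]
The two projections in~\eqref{eq:iter} give
\[
\nu:=\tau^{-1}(x-x^+)-(c+Qw-A^\top y)\in N_X(x^+),\qquad -y^+\in N_S(s).
\]
Since $w-w^+=\beta(w^+-\bar x)$ and $y-y^+=\sigma(A\bar x-s)$, multiplying out gives
\begin{equation}
\label{eq:ppm}
P(z-z^+)=\big(c+Qw^+-A^\top y^++\nu,\ \ Q(w^+-x^+),\ \ Ax^+-s\big).
\end{equation}
Let $\Delta$ denote the difference between the values of a quantity for two inputs.
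When we pair the difference of~\eqref{eq:ppm} with $\Delta z^+$, the cross terms cancel:
\[
\ip{\Delta z^+}{\Delta z-\Delta z^+}_P
=\ip{\Delta x^+}{\Delta\nu}+\norm{\Delta w^+}_Q^2+\ip{\Delta s}{-\Delta y^+}\ge0.
\]
The left side equals $\frac14\big(\norm{\Delta z}_P^2-\norm{2\Delta z^+-\Delta z}_P^2\big)$.
Hence $U$ is nonexpansive, and so is $T=(I+U)/2$.

(ii) If $(x,y)$ is a KKT point, substituting $(x,x,y)$ in~\eqref{eq:iter} gives $x^+=w^+=x$, $s=Ax$, and $y^+=y$.
Thus $(x,x,y)\in\Z$.
If $r(z)=0$, both sides of~\eqref{eq:ppm} vanish, so $Qw^+=Qx^+$, $s=Ax^+$, and $(x^+,y^+)$ is a KKT point.
Then $z^\star=(x^+,x^+,y^+)\in\Z$ and $Pz=Pz^+=Pz^\star$, so $\dist_P(z,\Z)=0$.
If $z$ is itself fixed, this shows that $(x,y)$ is a KKT point, and the $w$-update forces $w=x$.
\end{proof}

\subsection{Reflected Halpern scheme: the bisector argument}
\label{sec:halpern}

The reflected Halpern iteration with anchor $z^0$ is
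\begin{equation}
\label{eq:halpern}
(k+2)\,z^{k+1}=z^0+(k+1)\,U(z^k),\qquad k=0,1,2,\dots.
\end{equation}
Consider the perpendicular bisector of the segment from $z^k$ to $U(z^k)$.
Every fixed point lies on the side of $U(z^k)$.
We show that $z^{k+1}$ lies on the side of $z^k$, which forces the anchor to be far from the bisector.

\begin{theorem}
\label{thm:rate}
Under~\eqref{eq:assumption}, the iterates~\eqref{eq:halpern} satisfy
\[
r(z^k)\le\frac{\dist_P(z^0,\Z)}{k+1},\qquad k\ge0.
\]
\end{theorem}

\begin{proof}
Put $u^k=U(z^k)$, and let $t^k=T(z^k)$ be the midpoint of $z^k$ and $u^k$.
The affine function
\[
h_k(v):=\ip{z^k-t^k}{v-t^k}_P=\tfrac14\big(\norm{v-u^k}_P^2-\norm{v-z^k}_P^2\big)
\]
vanishes at $t^k$, and its sign tells which of $z^k$ and $u^k$ is closer to $v$.

We claim that $h_k(z^{k+1})\ge0$ for all $k$.
For $k=0$ this holds because $z^1=t^0$.
For $k\ge1$, nonexpansiveness and the claim for $k-1$ give
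\[
\norm{u^{k-1}-u^k}_P\le\norm{z^{k-1}-z^k}_P\le\norm{u^{k-1}-z^k}_P,
\]
that is, $h_k(u^{k-1})\le0$.
Subtracting two consecutive instances of~\eqref{eq:halpern} shows that $t^k$ lies between $u^{k-1}$ and $z^{k+1}$:
\begin{equation}
\label{eq:collinear}
k\,u^{k-1}+(k+2)\,z^{k+1}=(2k+2)\,t^k.
\end{equation}
Since $h_k(t^k)=0$, the claim for $k$ follows.

Now $h_k(u^k)=-r(z^k)^2$, so applying $h_k$ to~\eqref{eq:halpern} gives $h_k(z^0)\ge(k+1)\,r(z^k)^2$.
For $z^\star\in\Z$, nonexpansiveness of $U$ gives $h_k(z^\star)\le0$.
By Cauchy--Schwarz,
\[
(k+1)\,r(z^k)^2\le h_k(z^0)-h_k(z^\star)\le r(z^k)\,\norm{z^0-z^\star}_P.\qedhere
\]
\end{proof}

\begin{rem}
\label{rem:potential}
Up to normalization, the potential used in \citep{diakonikolas2020,park2022} is $-(k+1)(k+2)\,h_k(z^{k+1})$.
Only its sign matters for the bound, and the induction above propagates that sign without computing how the potential changes.
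\end{rem}

\subsection{Sharpness: the vertex argument}
\label{sec:sharpness}

\begin{prop}
\label{prop:sharp}
Assume~\eqref{eq:assumption}, and let $z^\star\in\Z$ and $R\ge0$.
There is $\alpha\in(0,1]$ such that
\[
\alpha\dist_P(z,\Z)\le r(z)\qquad\text{whenever }\norm{z-z^\star}_P\le R.
\]
\end{prop}

\begin{proof}
As $T$ is nonexpansive, neither side changes when a vector of $\ker P$ is added to $z$.
Modulo $\ker P$, the ball in question lies in a bounded cube $C$ centered at $z^\star$.
It therefore suffices to treat $z\in C$.
Let $D>0$ be the diameter of $C$ in $\norm{\cdot}_P$, and set
\[
f(z)=\norm{P^{1/2}(z-T(z))}_1,\qquad\text{so that}\qquad r\le f\le\sqrt N\,r.
\]

The cube is a union of finitely many polytopes on each of which $f$ is affine.
Indeed, $f$ is built from affine maps by finitely many one-dimensional clippings and absolute values.
Choose a branch of each in turn: first for the coordinates of $\proj_X$, then for those of $\proj_S$, then for the absolute values.
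Given the earlier choices, each choice imposes weak linear inequalities on $z$.
Let $\mu>0$ be a lower bound for the positive values that $f$ takes at the finitely many vertices of these polytopes.

Write $z$ as a convex combination of the vertices of a polytope containing it, and let $\lambda$ be the total weight on the vertices where $f>0$.
Then
\begin{equation}
\label{eq:two-bounds}
f(z)\ge\lambda\mu\qquad\text{and}\qquad\dist_P(z,\Z)\le\lambda D.
\end{equation}
The first inequality holds because $f$ is affine on the polytope.
The second is clear if $\lambda=1$, since $z^\star\in C$.
If $\lambda<1$, then $z=(1-\lambda)a+\lambda b$, where $b\in C$ and $a$ is a convex combination of those vertices of the polytope where $f=0$.
Thus $f(a)=0$, so $\dist_P(a,\Z)=0$ by Proposition~\ref{prop:basic}(ii), while $\norm{z-a}_P=\lambda\norm{b-a}_P\le\lambda D$.

By~\eqref{eq:two-bounds}, we may take $\alpha=\min\{1,\mu/(D\sqrt N)\}$.
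\end{proof}

\subsection{Restarted scheme}
\label{sec:restart}

Window $n$ runs~\eqref{eq:halpern} from its anchor $z^{n,0}$ and produces iterates $z^{n,k}$.
It ends at $k=k_n$, and the next anchor is
\[
z^{n+1,0}=T(z^{n,k_n}).
\]
The first length $k_0\ge0$ is arbitrary.
For $n\ge1$, the length $k_n$ is the least $k\ge1$ with
\begin{equation}
\label{eq:rule}
r(z^{n,k})\le e^{-1}\,r(z^{n,0}).
\end{equation}
A window whose anchor has zero residual is \emph{terminal}, and the method stops there.
By Proposition~\ref{prop:basic}(ii), that anchor is at $P$-distance zero from $\Z$.

The next result is \citep[Theorem~3]{lu2026cupdqpx}, with equality now allowed in the step-size condition.

\begin{theorem}
\label{thm:main}
Under~\eqref{eq:assumption}, there is $\alpha>0$, depending only on the problem data, the step sizes, and $z^{0,0}$, such that every nonterminal window $n\ge1$ satisfies
\[
k_n\le\left\lceil\frac e\alpha\right\rceil,\qquad
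\dist_P(z^{n,0},\Z)\le\frac{e^{-(n-1)}}{\alpha(k_0+1)}\dist_P(z^{0,0},\Z).
\]
In particular, an anchor within $P$-distance $\eps$ of $\Z$ is reached in $O(\alpha^{-1}\log(1/\eps))$ iterations after the first window.
\end{theorem}

\begin{rem}
The theorem also controls the Euclidean error of the primal--dual pair, even when $P$ is singular.
By~\eqref{eq:iter}, the pair $(x^+,y^+)$ depends on $z$ only through $\tau^{-1}x-Qw+A^\top y$ and $Ax+\sigma^{-1}y$, which are blocks of $Pz$, and this dependence is Lipschitz.
So the Euclidean distance from $(x^{n+1,0},y^{n+1,0})$ to the KKT set is at most a constant times $\dist_P(z^{n,k_n},\Z)$.
The latter is at most $\dist_P(z^{n,0},\Z)$ by the invariance of balls noted in the proof below.
\end{rem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix $z^\star\in\Z$.
Every $P$-ball centered at $z^\star$ is convex and is mapped into itself by $U$ and $T$.
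Hence all iterates lie in the ball of radius $R=\norm{z^{0,0}-z^\star}_P$.
Take $\alpha$ from Proposition~\ref{prop:sharp}; it does not depend on $k_0$.
By Theorem~\ref{thm:rate},
\[
r(z^{n,k})\le\frac{\dist_P(z^{n,0},\Z)}{k+1}\le\frac{r(z^{n,0})}{\alpha(k+1)},
\]
so~\eqref{eq:rule} holds no later than $k=\lceil e/\alpha\rceil$.

Since $T$ is nonexpansive, $r(T(z))\le r(z)$, and thus $r(z^{n+1,0})\le r(z^{n,k_n})$.
Use~\eqref{eq:rule} in windows $1,\dots,n-1$ and Theorem~\ref{thm:rate} in window $0$ to get
\[
\alpha\dist_P(z^{n,0},\Z)\le r(z^{n,0})\le e^{-(n-1)}\,r(z^{0,k_0})
\le\frac{e^{-(n-1)}}{k_0+1}\dist_P(z^{0,0},\Z).
\]
Accuracy $\eps$ therefore needs $O(\log(1/\eps))$ windows.
Each window after the first evaluates $T$ at most $\lceil e/\alpha\rceil+1$ times.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}

Linear convergence of restarted reflected Halpern PDHG for convex QP comes from two properties of the reflected map.
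Nonexpansiveness gives the residual bound through a bisector, and piecewise affinity gives sharpness through the vertices of finitely many polytopes.
Both arguments work in a seminorm, so singular $Q$ and equality in the step-size condition need no separate treatment.

As in \citep{lu2026cupdqpx}, the theorem concerns fixed step sizes and the rule~\eqref{eq:rule}, and it asserts only that $\alpha$ exists.
We do not claim that the vertex constant is numerically better than one obtained from Hoffman's bound.
The adaptive weight updates used in the solver are outside the scope of the analysis.

\end{document}
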